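# Spurious Valleys and Divergence of Direct Policy Search in Canonical Form for Multivariable LQG Control

Claude

*Autonomous unpublished manuscript*

*Abstract*— **Keivan, Seiler, Dullerud, and Hu proved global convergence of the policy gradient flow on a scalar linear quadratic Gaussian (LQG) example, after removing the redundancy of the controller realization by fixing $B_K=1$. We show that this approach cannot be extended to multivariable plants. Consider continuous-time LQG with full-order policies, positive definite weights and noise intensities, and at least two states, two inputs, and two outputs. Fix any canonical form, meaning a choice of one realization per controller that is defined and continuous off a closed null set. For almost every problem instance, the form contains the optimal controller, yet a sublevel set has a component on which the cost is bounded away from the optimum. For controllable canonical forms this also holds with a single input. In these forms, the gradient flow started in the components we construct diverges to infinity while keeping a uniform stability margin. For $n\ge2$ decoupled copies of the scalar example on well-separated time scales, fixing $B_K=I$ creates at least $2^{n-1}$ such components. The condition on inputs and outputs is sharp: if there is only one of either, some canonical form has connected sublevel sets for every instance.**

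## I. INTRODUCTION

Direct policy search converges globally on the linear quadratic regulator [1], and much recent work asks how far this extends to output feedback [2]. For LQG control over all full-order realizations, the known landscape results are favorable. Minimal stationary points are globally optimal [3]. Each strict sublevel set has at most two components, related by a similarity transformation [4]. Recently, every local minimum was shown to be global [5]. Suboptimal stationary points and the lack of coerciveness still stand in the way of convergence proofs. Keivan et al. [6] overcame both on a first-order single-input single-output example. They fixed $B_K=1$ and enclosed each gradient trajectory in a compact positively invariant set.

This paper asks whether such a proof can exist for multivariable plants, with any way of removing the redundancy. With at least two states, inputs, and outputs, and with positive definite weights and intensities, the answer is negative for every canonical form and almost every instance (Theorem 1). Some policies cannot be joined to the optimum by a path of nonincreasing cost, so no change of metric helps. For the controllable forms that generalize $B_K=1$, the gradient flow from these policies escapes to infinity (Theorem 2), which is the behavior ruled out in [6, Lemma 3]. Decoupled copies of the example of [6] on well-separated time scales already have exponentially many traps (Theorem 3).

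The closest earlier idea is due to Hazewinkel [7], who showed that multivariable systems have no globally continuous canonical form. That result permits forms that omit only a null set of controllers and contain the optimum for almost every instance. We show that the omission nevertheless obstructs descent for almost every instance. Other negative results concern filter search constrained to be minimal [8], exponentially many feasible components under sparsity constraints [9], and loss of stability in state-feedback flows with rank-deficient excitation [10]. Our proofs use the cross-covariance determinant behind the informativity notion of [8], variables related to those of [11], [12], the optimal projection of [13], and the device of appending a controller mode [5], [14]. The main new step is a comparison of two instances with the same best reduced-order controller: under a generic condition, no canonical form works for both.

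## II. BACKGROUND AND PROBLEM FORMULATION

### A. Background: Policy Optimization for LQG

Consider the plant
$$\dot x=Ax+Bu+w,\qquad y=Cx+v,$$
with $x\in\mathbb R^n$, $u\in\mathbb R^m$, $y\in\mathbb R^p$, and independent white noises of intensities $W$ and $V$. The cost is the steady-state mean of $x^TQx+u^TRu$. Let $\mathcal D$ be the open set of instances $d=(A,B,C,Q,R,W,V)$ with $(A,B)$ controllable, $(C,A)$ observable, and $Q,R,W,V\succ0$. "Almost every" refers to Lebesgue measure.

A policy of order $r\ge0$ is a triple $K=(A_K,B_K,C_K)$ acting by $\dot\xi=A_K\xi+B_Ky$, $u=C_K\xi$, with $\xi\in\mathbb R^r$. It is full-order if $r=n$, and minimal if it is controllable and observable. Set
$$A_{cl}=\begin{bmatrix}A&BC_K\\B_KC&A_K\end{bmatrix},\quad W_{cl}=\operatorname{diag}(W,B_KVB_K^T),\quad Q_{cl}=\operatorname{diag}(Q,C_K^TRC_K).$$
If $A_{cl}$ is Hurwitz, then $K$ is stabilizing and $J(K)=\operatorname{tr}(Q_{cl}X)$, where
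$$A_{cl}X+XA_{cl}^T+W_{cl}=0,\qquad A_{cl}^T\Lambda+\Lambda A_{cl}+Q_{cl}=0. \tag{1}$$
Otherwise we put $J(K)=\infty$. We partition $X$ and $\Lambda$ according to $(x,\xi)$. Both are positive definite when $K$ is minimal. The similarity $\xi\mapsto T\xi$ preserves $J$ and multiplies $\det X_{12}$ by $\det T$ when $r=n$. The gradient is [3]
$$\begin{aligned}
\nabla_{A_K}J&=2(\Lambda_{21}X_{12}+\Lambda_{22}X_{22}),\\
\nabla_{B_K}J&=2\big(\Lambda_{22}B_KV+(\Lambda_{21}X_{11}+\Lambda_{22}X_{21})C^T\big),\\
\nabla_{C_K}J&=2\big(RC_KX_{22}+B^T(\Lambda_{11}X_{12}+\Lambda_{12}X_{22})\big).
\end{aligned}\tag{2}$$

We use two known facts. First, the full-order Riccati controller $K^*$ attains the optimal cost $J^*$ over all orders, and the optimal transfer function is unique [15, Theorem 14.7]. Second, a minimal full-order stationary point is globally optimal [3, Theorem 4.3]. We write
$$J_{\rm red}:=\inf\{J(K):K\text{ has order less than }n\}\in[J^*,\infty].$$

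### B. Problem Statement: Policy Search in Canonical Form

Call a set $\Theta$ of full-order policies a *canonical form* if there is an open, similarity-invariant set $\mathcal U$ of minimal policies, with null complement, such that:

- each $K\in\mathcal U$ is similar to exactly one element $\mathcal N(K)$ of $\Theta$;
- the map $\mathcal N$ is continuous on $\mathcal U$.

The main examples are the controllable forms [16]. Let $k=(k_1,\dots,k_p)$ be nonnegative integers with sum $n$, and let $b_i$ be the columns of $B_K$. Define
$$\mathcal R_k=[\,b_1,\dots,A_K^{k_1-1}b_1,\ \dots,\ b_p,\dots,A_K^{k_p-1}b_p\,],\qquad \Theta_k=\{K:\mathcal R_k=I\}.$$
Then $\Theta_k$ is an affine space of dimension $n(m+p)$. Here $\mathcal U$ consists of the minimal policies with $\det\mathcal R_k\ne0$, and $\mathcal N$ is the similarity $T=\mathcal R_k^{-1}$. For $p=n$ and $k=(1,\dots,1)$, this form fixes $B_K=I$. Its scalar case is the parameterization of [6].

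Following [17], a *spurious valley* is a connected component of a set $\{\theta\in\Theta:J(\theta)<\gamma\}$ on which the infimum of $J$ exceeds $J^*$. A continuous descent method cannot leave one. We ask whether $\Theta$ can be chosen to avoid spurious valleys on a set of instances of positive measure.

## III. OPTIMIZATION LANDSCAPE

We first show that $\det X_{12}$ cannot change sign below the level $J_{\rm red}$. Let $\mathcal M$ be the set of tuples $z=(L,P,Z,Y,U)$ satisfying $P\succeq0$, $\left[\begin{smallmatrix}U&Y\\Y^T&Z\end{smallmatrix}\right]\succeq0$, and
$$(A-LC)P+P(A-LC)^T+W+LVL^T=0, \tag{3}$$
$$A(P+Z)+(P+Z)A^T+BY+Y^TB^T+W=0. \tag{4}$$
Since $W\succ0$, equation (3) forces $P\succ0$ and makes $A-LC$ Hurwitz. Define
$$\bar J(z)=\operatorname{tr}Q(P+Z)+\operatorname{tr}RU,\qquad N=AZ+BY+(P+Z)C^TL^T.$$
When $Z\succ0$, define the policy $\mathsf K(z)=(-N^TZ^{-1},\,L,\,YZ^{-1})$.

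A bound on $\bar J$ bounds $P,Z,U$, hence $Y$, and then $L$ through the trace of (3). Thus the closed sublevel sets of $\bar J$ are compact, with bounds that are locally uniform in $d$.

*Lemma 1 (Covariances and controller order):*

(a) Every stabilizing policy $K$ yields $z\in\mathcal M$ with $\bar J(z)=J(K)$, $L=X_{12}X_{22}^\dagger B_K$, and $Z=X_{12}X_{22}^\dagger X_{21}$.

(b) Every $z\in\mathcal M$ yields a stabilizing policy of order at most $\operatorname{rank}Z$ and cost at most $\bar J(z)$. If $Z\succ0$, it is the controllable part of $\mathsf K(z)$.

(c) The value $J_{\rm red}$ is attained when finite, and is lower semicontinuous in $d$.

*Proof:* (a) Put $\Pi=X_{12}X_{22}^\dagger$, $P=X_{11}-Z$, $Y=C_KX_{21}$, and $U=C_KX_{22}C_K^T$. The semidefinite constraints follow from $X\succeq0$. The $(1,1)$ block of the equation for $X$ is (4). Since $X[I,-\Pi]^T=[P,0]^T$, multiplying that equation by $[I,-\Pi]$ on the left and by its transpose on the right gives (3).

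(b) We first arrange that $L^T$ vanishes on $\ker Z$. With $G=PC^TV^{-1/2}$ and $M=G-LV^{1/2}$, equation (3) reads
$$AP+PA^T+W=GG^T-MM^T.$$
For $a\in\ker Z$ we have $Ya=0$, so (4) gives $\|G^Ta\|=\|M^Ta\|$. Hence there is an orthogonal $O$ with $(MO)^T=G^T$ on $\ker Z$. Replace $L$ by $(G-MO)V^{-1/2}$, which preserves (3), (4), and $\bar J$. If $Z\succ0$, take $O=I$.

Subtracting (3) from (4) gives
$$N+N^T=LVL^T+LCZ+ZC^TL^T. \tag{5}$$
The matrix $N$ vanishes on $\ker Z$ by its definition, and so does $N^T$ by (5). Let the columns of $\Pi$ be an orthonormal basis of the range of $Z$, with $\Pi=I$ if $Z\succ0$. Put $Z_1=\Pi^TZ\Pi$ and
$$K=(-\Pi^TN^T\Pi Z_1^{-1},\ \Pi^TL,\ Y\Pi Z_1^{-1}),\qquad X=\begin{bmatrix}P+Z&\Pi Z_1\\Z_1\Pi^T&Z_1\end{bmatrix}\succeq0 .$$
This $X$ solves the first equation in (1). The $(1,1)$ block is (4), the $(1,2)$ block is $(I-\Pi\Pi^T)N\Pi=0$, and the $(2,2)$ block follows from (5).

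Consequently $\int_0^te^{A_{cl}s}W_{cl}e^{A_{cl}^Ts}ds\preceq X$ for all $t$, so $A_{cl}$ is Hurwitz on the reachable subspace of $(A_{cl},W_{cl})$. That subspace is $\mathbb R^n$ times the reachable subspace of $(A_K,B_K)$. The controllable part of $K$ is therefore stabilizing, with cost at most
$$\operatorname{tr}(Q_{cl}X)=\operatorname{tr}Q(P+Z)+\operatorname{tr}(RYZ^\dagger Y^T)\le\bar J(z).$$

(c) By (a) and (b), $J_{\rm red}=\inf\{\bar J(z):z\in\mathcal M,\ \det Z=0\}$. Both claims follow from (b) and the compactness noted above. ■

Call a stabilizing full-order policy *normalized* if $X_{12}=X_{22}\succ0$. This normalization depends on the instance and serves only in the analysis.

*Lemma 2 (Compactness up to similarity):* Let $\gamma<J_{\rm red}$.

(a) If $z\in\mathcal M$ and $\bar J(z)\le\gamma$, then $Z\succ0$ and $\mathsf K(z)$ is normalized, with cost at most $\gamma$.

(b) Every full-order policy with $J\le\gamma$ is minimal, has $\det X_{12}\neq0$, and is similar to a normalized policy.

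(c) The normalized policies with $J\le\gamma$ form a compact set.

*Proof:* (a) If $Z$ were singular or $\mathsf K(z)$ uncontrollable, Lemma 1(b) would give $J_{\rm red}\le\gamma$. Thus $\mathsf K(z)$ is stabilizing, and its covariance is the matrix $X$ in the proof of Lemma 1(b).

(b) A nonminimal policy has the same cost as one of lower order, so the policy is minimal. Its tuple has $Z\succ0$ by (a), so $X_{12}$ is invertible. The similarity $T=X_{12}X_{22}^{-1}$ normalizes it.

(c) By the $(1,2)$ block of (1), a normalized policy equals $\mathsf K(z)$ for its own tuple $z$. The set in question is therefore the continuous image under $\mathsf K$ of the compact set $\{\bar J\le\gamma\}$. ■

*Lemma 3 (A criterion for valleys):* Suppose $J^*<J_{\rm red}$ and $K^*\in\mathcal U$. Let $\theta^*=\mathcal N(K^*)$ and
$$\mathcal B=\{\theta\in\Theta:\ J(\theta)<J_{\rm red},\ \det X_{12}(\theta)\,\det X_{12}(\theta^*)<0\}. \tag{6}$$
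Then $\mathcal B$ is open and closed in $\{\theta\in\Theta:J<J_{\rm red}\}$, and $\inf_{\mathcal B}J>J^*$.

*Proof:* The first claim follows from Lemma 2(b). Suppose $\theta_j\in\mathcal B$ and $J(\theta_j)\to J^*$. Along a subsequence, their normalized versions $\hat\theta_j$ converge to an optimal policy. This policy is minimal and has the transfer function of $K^*$, so it is similar to $K^*$ and lies in $\mathcal U$. Hence $\theta_j=\mathcal N(\hat\theta_j)\to\theta^*$, which contradicts the sign condition in (6). ■

Call an instance *split* if $\det X_{12}$ takes both signs on $\{\theta\in\Theta:J<J_{\rm red}\}$. Split instances form an open set by Lemma 1(c). To show that this set has full measure, we use a stationary controller as part of a coordinate system for the instance. For $\lambda<0$, $\beta\in\mathbb R^p$, and $\rho\in\mathbb R^m$, write
$$K(\lambda,\beta,\rho)=\Big(\operatorname{diag}(A_K,\lambda),\ \begin{bmatrix}B_K\\\beta^T\end{bmatrix},\ [\,C_K,\ \rho\,]\Big).$$
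At $\rho=0$ this policy has the same cost as $K$.

*Lemma 4 (Coordinates for the instance):* Fix $0\le r\le n$. There are finitely many rational maps $\Phi$ on a vector space of dimension $\dim\mathcal D$ with coordinates $\omega=(K,g,h,\omega')$. Here $K$ ranges over all policies of order $r$, $g\in\mathbb R^{p\times(n-r)}$, and $h\in\mathbb R^{m\times(n-r)}$. Each $\Phi$ has a semialgebraic set of *admissible* points in its domain, with the following properties.

(a) If $d$ has a minimal stabilizing policy that is stationary among policies of order $r$, then $d=\Phi(\omega)$ for some $\Phi$ and some admissible $\omega$ whose $K$ is similar to that policy.

(b) For admissible $\omega$, the policy $K$ stabilizes the instance $\Phi(\omega)$, and
$$\lim_{\lambda\to-\infty}|\lambda|\,\nabla_\rho J(K(\lambda,\beta,0))=2hg^T\beta. \tag{7}$$
If $r=n-1$, there is also $\kappa\ne0$, independent of $\beta$, with
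$$\lim_{\lambda\to-\infty}|\lambda|\,\det X_{12}(K(\lambda,\beta,0))=\kappa\,g^T\beta. \tag{8}$$

*Proof:* Start from an instance and a policy as in (a). Following [13], put
$$\Pi=X_{12}X_{22}^{-1},\quad\Psi=-\Lambda_{22}^{-1}\Lambda_{21},\quad P=X_{11}-\Pi X_{22}\Pi^T,\quad S=\Lambda_{11}-\Psi^T\Lambda_{22}\Psi .$$
Then $P,S\succ0$, and the vanishing of (2) gives
$$\Psi\Pi=I,\qquad B_KV=\Psi PC^T,\qquad RC_K=-B^TS\Pi. \tag{9}$$

The range of $\Pi$ and the kernel of $\Psi$ are complementary. Each has a basis matrix with an identity submatrix, in one of finitely many positions, and $r(n-r)$ other entries. Let $t\in\mathbb R^{2r(n-r)}$ list these entries. Use the two bases as plant coordinates, and change the controller coordinates so that $\Pi^T=\Psi=[I_r,0]$. By (9), we can define $g,h$ through
$$PC^T=\begin{bmatrix}B_KV\\g^T\end{bmatrix},\qquad B^TS=[\,-RC_K,\ h\,]. \tag{10}$$
Let $A_{22}$ be the trailing $(n-r)\times(n-r)$ block of $A$, and set $\omega'=(t,A_{22},P,S,R,V)$. The points $\omega$ obtained in this way are the admissible ones. They form a semialgebraic set by the Tarski–Seidenberg theorem. The groups $(t,A_K,A_{22})$, $(B_K,g)$, and $(C_K,h)$ have $n^2$, $np$, and $nm$ entries, so the total dimension is $\dim\mathcal D$.

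We now recover $d$ rationally from $\omega$. Equation (10) gives $B$ and $C$. The $(2,2)$ blocks of (1) are Lyapunov equations for $X_{22}$ and $\Lambda_{22}$, with matrices $A_K+B_KC\Pi$ and $A_K-\Psi BC_K$. These matrices are Hurwitz because $K$ is minimal and $X_{22},\Lambda_{22}\succ0$. So $X_{22}$ and $\Lambda_{22}$ are determined, and with them $X$ and $\Lambda$. The off-diagonal blocks of (1) give $A\Pi$ and $\Psi A$, which together with $A_{22}$ determine $A$. The $(1,1)$ blocks give $W$ and $Q$. Finally, $t$ restores the original plant coordinates. This defines $\Phi$ and proves (a).

For (b), let $\eta$ be the added state and take $\rho=0$. By (9), $X_{21}C^T+B_KV=\Psi X_{11}C^T$. With $\zeta=X_{11}C^T\beta$, equation (1) therefore gives
$$\begin{bmatrix}X_{x\eta}\\X_{\xi\eta}\end{bmatrix}=(|\lambda|I-A_{cl})^{-1}\begin{bmatrix}\zeta\\\Psi\zeta\end{bmatrix}.$$
The last $n-r$ entries of $\zeta$ form the vector $g^T\beta$. The dual Gramian of the augmented policy is $\operatorname{diag}(\Lambda,0)$, so (2) gives
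$$\nabla_\rho J=2\big(RC_KX_{\xi\eta}+B^T(\Lambda_{11}X_{x\eta}+\Lambda_{12}X_{\xi\eta})\big).$$
Since $\Lambda_{11}+\Lambda_{12}\Psi=S$, the limit in (7) is $2(RC_K\Psi+B^TS)\zeta=2hg^T\beta$.

If $r=n-1$, the augmented cross-covariance is $[\Pi X_{22},X_{x\eta}]$. Its determinant is $\det X_{22}$ times the last entry of $X_{x\eta}$. Returning to the original plant coordinates multiplies it by a nonzero constant, which proves (8). ■

The next lemma is the only place where a second input or output enters the construction of valleys.

*Lemma 5 (Two instances):* Let $r=n-1$. Let $d,d'$ have admissible coordinates $(K,g,h,\cdot)$ and $(K,g',h',\cdot)$ with the same $K$, and suppose $K$ attains $J_{\rm red}$ for both. Assume that $g,g'$ are linearly independent. Assume also that either $h,h'$ are linearly independent, or $\Theta=\Theta_k$ and $h,h'\neq0$. Then at least one of $d,d'$ is split.

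*Proof:* Choose $\beta_\pm$ with $g^T\beta_\pm=1$ and $g'^T\beta_\pm=\pm1$. In the first case, choose $\rho_\pm$ with $h^T\rho_\pm=-1$ and $h'^T\rho_\pm=\mp1$. Let
$$K_\pm=K(\lambda,\beta_\pm,\epsilon\rho_\pm),$$
where we first take $|\lambda|$ large and then $\epsilon>0$ small. By (7), both policies cost less than $J_{\rm red}$ for both instances. By (8), the product
$$\det X_{12}(K_+)\,\det X_{12}(K_-)$$
is positive for $d$ and negative for $d'$.

These conditions are open, so we may perturb $K_\pm$ into $\mathcal U$. Let $T_\pm$ be the similarities that carry them into $\Theta$. For both instances, these multiply the product by the same number $\det T_+\det T_-$. The resulting product is negative for one instance, which is therefore split.

In the second case, choose $\rho_\pm$ separately for $d$ and $d'$, using the corresponding equation above. The two versions of $K_\pm$ then differ only in their output matrices. Perturb their common state and input matrices so that $\mathcal R_k$ is invertible. The similarities $T_\pm=\mathcal R_k^{-1}$ are again the same for both instances, and the conclusion follows as before. ■

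We can now prove the main result.

*Theorem 1:* Let $n\ge2$ and $p\ge2$. Let $\Theta$ be any canonical form if $m\ge2$, or any controllable form $\Theta_k$ if $m=1$. For every instance in an open subset of $\mathcal D$ of full measure:

1. $J^*<J_{\rm red}<\infty$, and $\Theta$ contains the optimal policy $\theta^*$.
2. The set $\mathcal B$ in (6) is nonempty, and each of its components is a spurious valley.
3. Every continuous path in $\Theta$ from $\mathcal B$ to $\theta^*$ reaches a cost of at least $J_{\rm red}$.

*Proof:* For almost every instance, the plant is controllable from its first input and $\operatorname{rank}C\ge2$. A reduced-order observer [18] then gives a proper stabilizing controller of order at most $n-2$ that uses only this input. Following it by a lag $1/(\epsilon s+1)$ with small $\epsilon>0$ preserves stability and makes it strictly proper. Thus $J_{\rm red}<\infty$.

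A smooth map between spaces of equal dimension sends null sets to null sets. We may therefore discard the images, under the maps of Lemma 4, of $\{hg^T=0\}$ for $r<n$ and of $\{K\notin\mathcal U\}$ for $r=n$.

Consider a remaining instance. By Lemma 1(c), $J_{\rm red}$ is attained by a minimal policy of some order $r<n$, and this policy is stationary at that order. By (7), some policy of order $r+1$ costs strictly less. Hence $r=n-1$ and $J^*<J_{\rm red}$. It follows that $K^*$ is minimal, and the case $r=n$ of Lemma 4 gives $K^*\in\mathcal U$.

Fix a map $\Phi$ with $r=n-1$. Let $\Omega$ be the set of admissible $\omega$ for which $hg^T\ne0$, the policy $K$ attains $J_{\rm red}$, and $\Phi(\omega)$ is not split. This is a Borel set, since the last condition is closed and the others are semialgebraic.

Fix $K$, and suppose the corresponding slice of $\Omega$ contains a point with coordinates $g_0,h_0$. By Lemma 5, every point of this slice has $g\in\mathbb Rg_0$, or else $m\ge2$ and $h\in\mathbb Rh_0$. Since $p\ge2$, the slice is null. By Fubini's theorem $\Omega$ is null, and so is $\Phi(\Omega)$. Almost every instance is therefore split.

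The conditions of being split, $K^*\in\mathcal U$, and $J_{\rm red}<\infty$ are open in $d$, and being split implies $J^*<J_{\rm red}$. Lemma 3 now gives all three claims. ■

*Remark 1 (Sharpness):* Let $p=1$ and $k=(n)$. Send each full-order policy to the element of $\Theta_k$ with the same transfer function and the same polynomial $\det(sI-A_K)$. This map is continuous, is invariant under similarity, fixes $\Theta_k$, and preserves $J$. By [4, Theorem 4], a strict sublevel set over all realizations has at most two path components, related by a similarity. Its image is thus path connected, so $\Theta_k$ has no spurious valley for any instance. For $m=1$, transposition gives the same conclusion for the observable form. Hence, for $n\ge2$, a canonical form avoiding spurious valleys on a set of instances of positive measure exists exactly when $\min\{m,p\}=1$.

## IV. DIVERGENCE OF GRADIENT FLOW

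We turn to the Euclidean gradient flow on the affine space $\Theta_k$,
$$\dot\theta=-\nabla (J|_{\Theta_k})(\theta), \tag{11}$$
whose scalar case is the flow studied in [6].

*Theorem 2:* Let $\Theta=\Theta_k$, and suppose $J^*<J_{\rm red}$ and $K^*\in\mathcal U$. From every $\theta(0)\in\mathcal B$, the solution of (11) exists for all $t\ge0$. Its closed-loop eigenvalues stay in a compact subset of the open left half-plane, and
$$\lim_{t\to\infty}\|\theta(t)\|=\infty,\qquad \lim_{t\to\infty}J(\theta(t))>J^*.$$
In particular, for $n,p\ge2$ and almost every instance, this happens from a nonempty open set of initial policies.

*Proof:* Let $\gamma=J(\theta(0))$ and $\mathcal B_\gamma=\mathcal B\cap\{J\le\gamma\}$. Closed-loop eigenvalues are invariant under similarity. By Lemma 2, those of the policies in $\mathcal B_\gamma$ lie in a compact subset of the open left half-plane. Every limit of such policies is thus stabilizing, and Lemma 3 shows that $\mathcal B_\gamma$ is closed in $\Theta_k$.

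The trajectory stays in $\mathcal B_\gamma$. Since $\dot J=-\|\dot\theta\|^2$, the Cauchy–Schwarz inequality gives
$$\|\theta(t)-\theta(0)\|^2\le t(\gamma-J^*).$$
So the solution exists for all time.

Near a point of $\mathcal B$, the map $\mathcal N$ is smooth and $J=J\circ\mathcal N$. A stationary point of $J|_{\Theta_k}$ in $\mathcal B$ would therefore be stationary among all full-order policies. Being minimal, it would be optimal, contrary to Lemma 3. On the other hand, any finite limit point of the trajectory lies in $\mathcal B_\gamma$ and is stationary, because $J$ is constant along the solution through it. Hence there is no such limit point, and $\|\theta(t)\|\to\infty$. The bound on the cost is given by Lemma 3. ■

A natural response to divergence is a penalty such as weight decay. A small penalty only makes the trap finite.

*Corollary 1:* In the setting of Theorem 2, let $\mathcal V\subseteq\mathcal B$ be a component of $\{J<\gamma\}$, where $\gamma\le J_{\rm red}$. Let $f\ge0$ be continuous on $\Theta_k$, with $f(\theta)\to\infty$ as $\|\theta\|\to\infty$. For all small $\epsilon>0$, the function $J+\epsilon f$ has a local minimizer in $\mathcal V$ that is not global.

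*Proof:* Fix $\theta_0\in\mathcal V$, and take $\epsilon$ so small that $\gamma'=J(\theta_0)+\epsilon f(\theta_0)<\gamma$. The set $\mathcal V\cap\{J+\epsilon f\le\gamma'\}$ is bounded. It is closed because $\mathcal B_{\gamma'}$ is closed. Hence $J+\epsilon f$ attains its minimum over the open set $\mathcal V$. This minimum is not global once $J^*+\epsilon f(\theta^*)<\inf_{\mathcal B}J$. ■

*Corollary 2:* Let $m=p=n\ge2$ and fix $B_K=I$. For every $c>0$, there is a nonempty open set of instances with $\mathcal B\ne\emptyset$ and $\inf_{\mathcal B}J\ge cJ^*$.

*Proof:* Take a trajectory from Theorem 2 and a limit point of its normalized policies. This limit has singular $B_K$, since otherwise $\theta(t)$ would have a bounded subsequence. Thus some $z\in\mathcal M$ has $\det L=0$ and $\bar J(z)\le J(\theta(0))$.

Let $d_0$ be the instance in which all seven matrices equal $I$. It has no tuple with $\det L=0$, because $I-L$ must be Hurwitz. By the locally uniform compactness of the sublevel sets of $\bar J$, we get $\inf_{\mathcal B}J\to\infty$ as $d\to d_0$ within the open dense set of Theorem 1. Meanwhile, $J^*$ stays bounded. ■

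## V. A CASE STUDY WITH EXPONENTIALLY MANY VALLEYS

Let $n\ge2$, $\tau>1$, and $D=\operatorname{diag}(\tau,\tau^2,\dots,\tau^n)$. Consider
$$A=-D,\quad B=D,\quad C=V=I,\quad W=D^2,\quad Q=R=D^{-1}, \tag{12}$$
with $B_K=I$. Each channel is the example of [6] with time rescaled. A diagonal policy with entries $a_i,c_i$ costs $\sum_iJ_0(a_i/\tau^i,c_i/\tau^i)$, where $J_0$ is the scalar cost in [6]. The gradient flow restricted to diagonal policies thus converges globally by [6, Theorem 1].

Put $\nu=\sqrt2-1$. The Kalman error covariance is $\nu D$, and
$$K^*=((1-2\sqrt2)D,\ \nu D,\ -\nu I),\qquad J^*=n\nu+n\nu^3.$$
The policy $K^*$ is normalized, so $\det X_{12}(\theta^*)>0$.

For a unit vector $b$, let $P_b\succeq\nu D$ be the Kalman error covariance when only $(I-bb^T)y$ is measured. It is the positive definite solution of
$$D^2-DP_b-P_bD=P_b(I-bb^T)P_b. \tag{13}$$
Define
$$\varphi(b)=\operatorname{tr}(D^{-1}P_b),\qquad \varphi_j=(n-j)\nu+\frac{j}{1+2^{(j-1)/(2j)}}\quad(1\le j\le n).$$
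The next lemma shows that, for large $\tau$, the cheapest measurement direction to discard involves every channel.

*Lemma 6:* We have $\varphi_1>\dots>\varphi_n>n\nu$. If $b$ has $j$ nonzero entries, then $\varphi(b)\ge\varphi_j$. Moreover, $\min_b\varphi(b)\to\varphi_n$ as $\tau\to\infty$.

*Proof:* Let $H=DP_b^{-1}-I$. Equation (13) becomes $H^TH=2I-bb^T$. The eigenvalues $\mu_i$ of $H$ are real and exceed $-1$. Their moduli are at least the smallest singular value of $H$, which is $1$. Therefore
$$\mu_i\ge1,\qquad\prod_i\mu_i=2^{(n-1)/2},\qquad\varphi(b)=\sum_i\frac1{1+\mu_i}.$$
The function $t\mapsto1/(1+e^t)$ is strictly convex on $[0,\infty)$, so Jensen's inequality gives $\varphi(b)\ge\varphi_n$.

Channels outside the support of $b$ decouple, and each contributes $1/(1+\sqrt2)=\nu$. Applying the same bound on the support gives $\varphi(b)\ge\varphi_j$. Strict convexity, applied to $j$ copies of $2^{(j-1)/(2j)}$ and one copy of $\sqrt2$, gives $\varphi_j>\varphi_{j+1}$. Also $\varphi_n>n\nu$, because $2^{(n-1)/(2n)}<\sqrt2$.

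For the limit, choose the unit vector $b$ so that
$$1-\tfrac12\sum_{j\ge i}b_j^2=2^{-(n-i+1)/n},\qquad i=1,\dots,n.$$
We have $\|H\|\le\sqrt2$ and $H_{ij}=\tau^{i-j}H_{ji}$. Every limit point of $H$ as $\tau\to\infty$ is thus lower triangular, with diagonal entries $\bar\mu_j\ge1$. The trailing principal minors of $2I-bb^T$ then give
$$\prod_{j\ge i}\bar\mu_j^2=2^{(n-i+1)(1-1/n)}.$$
Hence every $\bar\mu_j$ equals $2^{(n-1)/(2n)}$, and $\varphi(b)\to\varphi_n$. ■

*Theorem 3:* For each $n\ge2$ and all sufficiently large $\tau$, the instance (12) with $B_K=I$ has a strict sublevel set containing at least $2^{n-1}$ spurious valleys. The flow (11) diverges to infinity from every point of these valleys.

*Proof:* Take $\tau$ so large that $\min\varphi<\varphi_{n-1}$, and put $J_1=n\nu+\nu^2\min\varphi$. Then $J_1>J^*$.

*Step 1: A lower bound when $\det L\le0$.* Multiply (4) by $\nu D^{-2}$, take the trace, and use $2\nu+\nu^2=1$. For $z\in\mathcal M$, this gives
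$$\bar J(z)=n\nu+\nu^2\operatorname{tr}(D^{-1}P)+\operatorname{tr}D^{-1}(U+\nu Y+\nu Y^T+\nu^2Z). \tag{14}$$
The last term is nonnegative, and it vanishes only if $Y=-\nu Z$.

Let $E=(I-P^{-1}L)(I-P^{-1}L)^T$. Equation (3) reads $D^2-DP-PD=P(I-E)P$. Let $\mathcal E$ be the sum of the eigenspaces of $E$ with eigenvalue at least $1$. If $\det L\le0$, then $P^{-1}L$ has a nonpositive real eigenvalue, so $\mathcal E\ne\{0\}$.

For a unit vector $b\in\mathcal E$ we have $E\succeq bb^T$. The gain $L'=P(I-bb^T)$ then satisfies
$$(A-L')P+P(A-L')^T+W+L'L'^T\preceq0.$$
The observer with this gain has error covariance at most $P$ and uses only $(I-bb^T)y$. By optimality of the Kalman filter,
$$P\succeq P_b,\qquad \bar J(z)\ge n\nu+\nu^2\varphi(b). \tag{15}$$

*Step 2: $J_1<J_{\rm red}$.* Otherwise some $z\in\mathcal M$ has $\det Z=0$ and $\bar J(z)\le J_1$. By the first step in the proof of Lemma 1(b), we may assume $\det L=0$. Then (14) and (15) force $Y=-\nu Z$ and $P=P_b$ for a minimizer $b$ of $\varphi$. With $L_b=P_b(I-bb^T)$, equation (4) becomes
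$$\sqrt2(DZ+ZD)=D^2-DP_b-P_bD=L_bL_b^T. \tag{16}$$
If $Za=0$, then (16) gives first $L_b^Ta=0$ and then $ZDa=0$. So $\ker Z$ is invariant under $D$ and contains a coordinate vector $e_i$. The $(i,i)$ entry of (16) gives $(P_b)_{ii}=\tau^i/2$. Since $P_b\succeq\nu D$,
$$\varphi(b)\ge(n-1)\nu+\tfrac12=\varphi_1\ge\varphi_{n-1},$$
a contradiction. Lemma 3 and Theorem 2 therefore apply.

*Step 3: Existence.* Put $\gamma=\min\{J_{\rm red},\,n\nu+\nu^2\varphi_{n-1}\}$, so that $\gamma>J_1$. Take a minimizer $b$, and let $Z\succeq0$ solve (16). The tuple $(L_b,P_b,Z,-\nu Z,\nu^2Z)$ lies in $\mathcal M$ and has $\bar J=J_1$. By Lemma 2(a), it gives a normalized policy of cost at most $J_1$ with the singular input matrix $L_b$. Perturb this matrix to have negative determinant, keeping $\det X_{12}>0$ and $J<\gamma$. Transforming to $B_K=I$ yields a point of $\mathcal B\cap\{J<\gamma\}$.

*Step 4: Counting.* On $\mathcal B\cap\{J<\gamma\}$, the tuple of Lemma 1(a) has $\det L=\det(X_{12}X_{22}^{-1})<0$. By (15) and Lemma 6, no unit vector in $\mathcal E$ has a zero entry. Every plane contains a unit vector with a zero entry, so $\mathcal E$ is a line. It is the eigenspace of the simple largest eigenvalue of $E$, and hence varies continuously with the policy. Its sign pattern, up to an overall sign, is therefore constant on each component.

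For $\Sigma=\operatorname{diag}(\pm1)$, the map $(A_K,I,C_K)\mapsto(\Sigma A_K\Sigma,I,\Sigma C_K\Sigma)$ preserves $J$ and $\det X_{12}$, and sends $\mathcal E$ to $\Sigma\mathcal E$. Thus all $2^{n-1}$ sign patterns occur. Lemma 3 shows that the corresponding components are spurious valleys, and Theorem 2 gives divergence. ■

## VI. CONCLUSION

We examined whether the approach of [6], which removes the redundancy of the realization and then confines the gradient flow to a compact set, extends to multivariable LQG control. With positive definite weights and intensities, and at least two states, inputs, and outputs, every canonical form has a spurious valley for almost every instance. In controllable forms, the gradient flow diverges from an open set of policies without approaching instability.

These results concern continuous descent within one fixed form. They do not estimate the probability that a random initialization is trapped. They also do not cover methods that jump between components, switch forms during the search, or work on the quotient manifold as in [19]. They show that a continuous descent method can converge from every stabilizing policy, on a set of such instances of positive measure, only if it is not confined to a single canonical form.
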